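# No Free Lunch in Data Privacy: A Counterexample and a Short Repair

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The no-free-lunch theorem of Kifer and Machanavajjhala concerns a query processor that can tell some $k$ databases apart with error below $\epsilon$. It asserts that, for any sensitive query with $k$ answers, some data distribution makes the answer uniform and yet guessable from the output with error at most $\epsilon$. We looked for a simpler proof of this statement and found that it has no proof: as printed it is false, even for databases of two bits.

We give short proofs of what is true. The conclusion holds exactly when some $k$ databases *with distinct sensitive answers* can be told apart with average error at most $\epsilon$. If the processor is $\eta$-differentially private and the sensitive answer can be set at will by one change to a neighboring database, the original hypothesis suffices, with error $e^{\eta}\epsilon$. With no added hypothesis, the attacker is guaranteed a $1/k$ fraction of the claimed advantage over blind guessing, and in general no more.

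**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Statistical Databases; K.4.1 [Computers and Society]: Privacy

**General Terms:** Security, Theory

## 1. INTRODUCTION

An accurate statistic can reveal a secret that happens to be correlated with it. This remains possible under differential privacy [4, 5], which limits only the direct effect of a record on the output. Call two databases *neighbors* if they differ by replacing one record (the bounded setting) or by inserting or deleting one record (the unbounded setting).

**Definition 1.1.** (Differential Privacy [4, 5]). *A randomized algorithm $\mathcal A$ is $\eta$-differentially private if $P(\mathcal A(D)\in S)\le e^{\eta}P(\mathcal A(D')\in S)$ for all neighbors $D,D'$ and all sets $S$ of outputs.*

Kifer and Machanavajjhala [8, Theorem 2.1] state the danger of correlation as a general theorem: any processor with enough utility exposes any given secret under some data distribution. Their proof is a few lines long, and our aim was to simplify it while keeping its full strength. That aim cannot be met, as the following example shows.

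**Example 1.1.** *A database is a pair of bits $(x,y)$, and $x$ is Bob's secret. The processor releases $y$ if $x=0$ and a fair coin if $x=1$. It tells $(0,0)$ from $(0,1)$ without error, so the theorem promises a distribution under which $x$ is uniform and can be guessed with probability as close to 1 as we like.*

*Take any distribution with $x$ uniform. Let $a_z$ be the probability that the attacker guesses 0 on seeing $z$, and let $a=\max(a_0,a_1)$. Given $x=0$, he is right with probability at most $a$. Given $x=1$, he is right with probability $1-(a_0+a_1)/2\le 1-a/2$. He therefore wins with probability at most $1/2+a/4\le 3/4$.*

The two databases that this processor separates have the same secret, and nothing in the theorem's hypothesis rules that out.

Our contributions are (1) a necessary and sufficient condition for the theorem's conclusion, (2) a three-sentence proof that the original hypothesis suffices for differentially private processors and secrets held in one freely changeable record, at the cost of a factor in the error, and (3) the sharp bound that follows from the original hypothesis alone. The sufficiency half of (1) is the argument of [8] with its hypothesis made explicit, and we do not claim to have improved that argument.

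Section 2 locates the gap and proves (1) and (2). Section 3 proves (3). We discuss earlier work in Section 4. No proof below depends on an outside result.

## 2. ANALYSIS OF THE GAME

Throughout, $k\ge2$, the set of database instances is countable, and the *sensitive query* $q$ maps it onto $\{1,\dots,k\}$. A *processor* $\mathcal A$ is a randomized algorithm on instances. All sets of outputs are measurable.

### 2.1 Utility

**Definition 2.1.** (Discriminant [8]). *A* witness of level $c$ *consists of instances $D_1,\dots,D_k$ and disjoint sets $S_1,\dots,S_k$ with $P(\mathcal A(D_i)\in S_i)\ge c$ for every $i$. The* discriminant *$\omega(k,\mathcal A)$ is the supremum of the levels of witnesses.*

For example, let $\mathcal A$ release a count plus Laplace noise of scale $1/\eta$, on databases of unbounded size. Take instances with counts $m,2m,\dots,km$, and open intervals of radius $m/2$ around these values. This witness has level $1-e^{-\eta m/2}$, so $\omega(k,\mathcal A)=1$, as observed in [8].

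### 2.2 Non-privacy

In the game of [8], an instance $D$ is drawn from a distribution $\mathcal P$. The attacker, who knows $q$, $\mathcal A$ and $\mathcal P$ and may toss coins, sees $\mathcal A(D)$ and wins by guessing $q(D)$. Call $\mathcal P$ *balanced* if it makes $q(D)$ uniform, so that a blind guess wins with probability $1/k$. In these terms, Theorem 2.1 of [8] is the following.

> **The printed claim.** If $\omega(k,\mathcal A)>1-\epsilon$, then under some balanced distribution the attacker can win with probability at least $1-\epsilon$.

The proof in [8] first selects instances with $q(D_i)=i$ and then appeals to the discriminant for sets $S_i$ that separate them. But the discriminant supplies its own instances along with the sets, and their answers need not be distinct. The quantity that actually governs the game is the following one.

**Definition 2.2.** (Attack Plan). *A* plan *consists of instances $D_1,\dots,D_k$ with $q(D_i)=i$ and disjoint, possibly empty, sets $S_1,\dots,S_k$. Its* score *is*
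$$\frac1k\sum_{i=1}^k P(\mathcal A(D_i)\in S_i).$$

**Theorem 2.1** (No Free Lunch, Exact Form). *The attacker can win with probability at least $p$ under some balanced distribution if and only if some plan has score at least $p$.*

*Proof.* Given a plan, draw $D$ uniformly from $D_1,\dots,D_k$ and guess $i$ whenever the output lies in $S_i$. The distribution is balanced, and the winning probability is at least the score.

Conversely, suppose the attacker wins with probability at least $p$ under a balanced distribution. Fix his coins so that this remains true, and let $S_i$ be the set of outputs on which he guesses $i$. Then
$$p\le\frac1k\sum_{i=1}^k P\big(\mathcal A(D)\in S_i \,\big|\, q(D)=i\big).$$
The $i$th term is an average of $P(\mathcal A(D')\in S_i)$ over instances $D'$ with $q(D')=i$. Choose as $D_i$ one that does at least as well as this average. $\square$

A witness of level $1-\epsilon$ whose instances have distinct answers is, after renumbering, a plan of score at least $1-\epsilon$. So if the hypothesis of [8] is read as requiring such a witness, the first two sentences of the proof give its full conclusion. The converse shows that every valid repair must guarantee a plan of that score.

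### 2.3 No-Free-Lunch and Differential Privacy

One would like a repair that keeps the original measure of utility, which does not mention the secret. Differential privacy provides one: because the processor barely notices Bob's record, we can overwrite that record without spoiling a witness.

**Definition 2.3.** (Local Query). *The query $q$ is $r$-local if every instance can be turned into an instance with any prescribed answer in at most $r$ steps between neighbors.*

If records can be changed freely, a query that reads only Bob's record is 1-local in the bounded setting. It is 2-local in the unbounded setting, where we delete the record and insert another.

**Theorem 2.2** (No Free Lunch for Private Processors). *Let $q$ be $r$-local and let $\mathcal A$ be $\eta$-differentially private. If $\omega(k,\mathcal A)>1-\epsilon$, then under some balanced distribution the attacker can win with probability greater than $1-e^{r\eta}\epsilon$.*

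*Proof.* Take a witness of level greater than $1-\epsilon$, and turn each $D_i$, in at most $r$ steps, into an instance $D_i'$ with $q(D_i')=i$. Applying Definition 1.1 at each step gives
$$P(\mathcal A(D_i')\notin S_i)\le e^{r\eta}\,P(\mathcal A(D_i)\notin S_i)<e^{r\eta}\epsilon .$$
Now draw $D$ uniformly from $D_1',\dots,D_k'$ and guess $i$ whenever the output lies in $S_i$. $\square$

In two cases this recovers the printed conclusion with no loss.

- **Discriminant 1.** If $\omega(k,\mathcal A)=1$, apply the theorem with $e^{-r\eta}\epsilon$ in place of $\epsilon$. This covers every $r$-local query against the Laplace mechanism of Section 2.1.
- **An unused record.** The proof uses differential privacy only for the steps that rewrite the secret. If $q$ reads a freely changeable record that $\mathcal A$ ignores, those steps cost nothing, whether or not $\mathcal A$ is differentially private.

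## 3. ARBITRARY PROCESSORS

We now determine what the printed hypothesis yields by itself. Let $V(q,\mathcal A)$ be the supremum of the attacker's winning probabilities over all strategies and balanced distributions. By Theorem 2.1, it is also the supremum of the scores of plans.

### 3.1 A Guaranteed Advantage

**Theorem 3.1.** *For every $q$ and $\mathcal A$,*
$$V(q,\mathcal A)-\frac1k\ \ge\ \frac1k\Big(\omega(k,\mathcal A)-\frac1k\Big).$$

*Proof.* If $\omega(k,\mathcal A)\le1/k$, a blind guess suffices. Otherwise take any witness of level $c>1/k$. It is enough to find a plan of score at least $(1+c-1/k)/k$.

If the answers $q(D_1),\dots,q(D_k)$ are distinct, the renumbered witness is a plan. Its score is at least $c$, and $c\ge(1+c-1/k)/k$ because $c\ge 1/k$.

If they are not distinct, some instance $E$ has an answer different from all of them. Since the sets are disjoint, $P(\mathcal A(E)\in S_i)\le1/k$ for some $i$. Form a plan from $D_i$ with the set $S_i$, from $E$ with the complement of $S_i$, and from one instance with the empty set for each remaining answer. Its score is at least $(c+1-1/k)/k$. $\square$

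### 3.2 A Matching Counterexample

The next result shows that this bound is sharp, and that Example 1.1 does not depend on an unusual choice of secret.

**Theorem 3.2.** *Suppose $q$ gives the same answer on at least $k$ instances. For every $c\in[1/k,1]$ there is a processor $\mathcal A_c$ with*
$$\omega(k,\mathcal A_c)=c\qquad\text{and}\qquad V(q,\mathcal A_c)=\frac1k+\frac1k\Big(c-\frac1k\Big).$$
*If $c<1$, it is $\eta$-differentially private with $e^\eta=c(k-1)/(1-c)$.*

*Proof.* We may assume that distinct instances $E_1,\dots,E_k$ all have answer 1. The outputs of $\mathcal A_c$ are $1,\dots,k$. On $E_i$ it outputs $i$ with probability $c$ and each other value with probability $(1-c)/(k-1)$. On all other instances its output is uniform.

Every output probability lies between $(1-c)/(k-1)$ and $c$, which gives the privacy claim. The pairs $(E_i,\{i\})$ form a witness of level $c$. No witness does better, since one of any $k$ disjoint sets of outputs has at most one element.

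Now consider any plan. For $i\ge2$ the output on $D_i$ is uniform, so $P(\mathcal A_c(D_i)\in S_i)=|S_i|/k$. On $D_1$, at most one output has probability above $1/k$, and its excess is $c-1/k$. Hence $P(\mathcal A_c(D_1)\in S_1)\le|S_1|/k+c-1/k$. Since $\sum_i|S_i|\le k$, the score is at most $(1+c-1/k)/k$. Theorem 3.1 gives the reverse inequality for $V$. $\square$

For every $c>1/k$ we have $V(q,\mathcal A_c)<c$, so the printed claim fails whenever $V(q,\mathcal A_c)<1-\epsilon<c$. At $c=1$ the discriminant is perfect, yet the attacker wins with probability at most $(2k-1)/k^2$, which tends to 0 as $k$ grows.

The same processors show that Theorem 2.2 needs its exponential factor. In the bounded setting, let a database hold two records from $\{1,\dots,k\}$ and let $q$ return the first, so that $r=1$. For $c<1$ we have $e^\eta(1-c)\le k-1$, and therefore
$$1-V(q,\mathcal A_c)\ \ge\ \frac{(k-1)^2}{k^2}\ \ge\ \frac{k-1}{k^2}\,e^{\eta}\,(1-c).$$
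Thus for fixed $k$ and $r=1$, the factor $e^\eta$ is optimal up to a constant.

## 4. RELATED WORK

Dalenius [3] asked that access to a database reveal nothing new about an individual. Dwork and Naor [4, 6] showed that auxiliary information makes this incompatible with utility. Kifer and Machanavajjhala [8] recast the impossibility in terms of data distributions, and theirs is the closest work to ours. The discriminant, the game, and the attack using a uniform distribution on $k$ instances are all due to them. Theorem 2.2 generalizes their example in which Bob's attribute is tied to the number of cancer patients, and its inequality is the standard group privacy bound. We know of no earlier report of the gap in their theorem.

Du Pin Calmon and Fawaz [1] show that a differentially private mechanism can leak heavily on correlated inputs. Ghosh and Kleinberg [7] bound such inference for restricted classes of distributions. Saeidian et al. [9] reinterpret the no-free-lunch theorem through pointwise maximal leakage, a measure that ranges over all attributes of the data. The difficulty treated here arises because the secret is fixed in advance.

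The optimal guessing probability is the Bayes vulnerability of quantitative information flow [10], and the averaging step in Theorem 2.1 is routine in that setting. Theorem 3.1 uses the familiar test between two inputs, whose relation to total variation distance is discussed in [2]. The processor in Theorem 3.2 applies the $k$-ary form of Warner's randomized response [11] to instances that share one secret.

## 5. CONCLUSIONS

The no-free-lunch theorem of [8] is false as printed, because distinguishing some databases is weaker than distinguishing databases with different secrets. Its short proof is valid once the second property is assumed. For differentially private processors and $r$-local secrets, the first property implies the second with a factor $e^{r\eta}$ in the error. The warning that [8] draws about differential privacy on correlated data therefore stands. For arbitrary processors and secrets, the discriminant guarantees only a $1/k$ fraction of the stated advantage.
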